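# Sharp Zero-Crossing Counts for the Homogeneous Super-Twisting Algorithm under Smooth Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sliding variable of a super-twisting loop can cross zero infinitely often in finite time. For a bounded perturbation rate, the number of zero-crossing intervals of amplitude at least $\varepsilon$ is known to be $O(\varepsilon^{-1/2})$ on a bounded horizon. This paper determines how far that estimate can be lowered when the rate is Hölder smooth of order $s$. Let $\beta\in[0,1]$ be the power in the integral term. For $\beta>0$, a continuous input coefficient, and any positive gains, the amplitudes are $p$-summable with $p=\min\{1/(s+2),\beta/s\}$. Conversely, every positive $p$-summable sequence occurs for some perturbation of this smoothness, and the worst-case count has exact order $\varepsilon^{-p}$. For the classical algorithm with a continuous coefficient and rate, the count is $O(\log(1/\varepsilon))$, even if the gains cannot maintain sliding. If the coefficient is only measurable, the best summability exponent valid for all gains and coefficient bounds is $\max\{1/(s+2),(1-\beta)/2\}$. Explicit examples give the lower bounds.

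**Keywords:** Sliding mode control | Super-twisting algorithm | Homogeneity | Zero-crossing estimates

## 1 Introduction

The super-twisting algorithm (STA) rejects Lipschitz perturbations of a relative-degree-one plant with a continuous control [2]. It belongs to a homogeneous family whose other endpoint is proportional–integral control. Its convergence and accuracy are well understood through homogeneity [3] and Lyapunov functions [4]. For the unperturbed classical algorithm, the zeros of the trajectory can also be computed [5].

Oscillations of the sliding variable have mostly been studied through their size or their periodic regime. Harmonic balance estimates the limit cycles caused by actuators [6], averaging treats under-tuned loops with periodic perturbations [7], and homogeneous gains bound integral norms of the error [8]. These analyses do not count the crossings of an arbitrary perturbed trajectory.

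Gutiérrez-Oribio and Stefanou [1] obtained such a count from lower bounds on the duration of an excursion. On a bounded horizon, they proved that $O(\varepsilon^{-1/2})$ zero-crossing intervals have amplitude at least $\varepsilon$. They also proved that the amplitudes satisfy $\sum_iA_i^\alpha<\infty$, where $\alpha\in[1/2,1]$ is the power in the proportional term. They assume only a measurable input coefficient and a bounded perturbation rate. In their simulation with smooth data, the bound allows 46109 excursions where four are observed.

The aim here is to find the optimal form of these estimates for a perturbation rate of Hölder order $s$. The table gives the smallest exponent for which the amplitudes of zero-crossing intervals are summable for all positive gains and coefficient bounds. The power in the integral term is $\beta=2\alpha-1$.

| Algorithm | Input coefficient | Optimal exponent |
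|---|---|---|
| $0\le\beta\le1$ | measurable | $\max\{1/(s+2),\,1-\alpha\}$ |
| $0<\beta\le1$ | continuous | $\min\{1/(s+2),\,\beta/s\}$ |
| $\beta=0$, $s>0$ | continuous | every positive exponent works |

For $0<\beta<1$, the first two rows agree up to the critical smoothness $\beta/(1-\alpha)$. Beyond it, the first exponent stops decreasing, while the second falls below $1/(s+2)$, the value for linear control. In the second row, summability is the only restriction on the amplitude sequence.

Section 2 fixes the model. Section 3 proves the upper bounds, and Section 4 constructs the matching examples. Sections 5 and 6 discuss the results and conclude.

## 2 Problem setting

As in [1], the plant and controller are
$$
\dot\sigma=a(t)(u+\phi(t)),\qquad u=-k_1\lceil\sigma\rfloor^\alpha+\nu,\qquad \dot\nu=-k_2\lceil\sigma\rfloor^\beta .
$$
Here $k_1,k_2>0$, $\alpha=1/(1-\ell)$, $\beta=(1+\ell)/(1-\ell)$, $\ell\in[-1,0]$, and $\lceil x\rfloor^\gamma=|x|^\gamma\operatorname{sgn}x$. The classical STA has $\ell=-1$, with the Filippov convention $\lceil0\rfloor^0=[-1,1]$. The coefficient $a$ is measurable and satisfies $0<a_m\le a\le a_M$.

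With $z:=\nu+\phi$ and $d:=\dot\phi$, the loop becomes
$$
\dot\sigma=aw,\qquad w:=z-k_1\lceil\sigma\rfloor^\alpha,\qquad \dot z=-k_2\lceil\sigma\rfloor^\beta+d. \tag{1}
$$
Put $\mu:=1-\alpha$, so that $\alpha=\beta+\mu$ and $\beta+2\mu=1$.

Let $\mathcal D_0$ be the class of measurable rates with $|d|\le\delta$. For $s=m+\theta$, with an integer $m\ge0$ and $\theta\in(0,1]$, let $\mathcal D_s$ consist of the functions $d\in C^m[0,T]$ such that
$$
|d|\le\delta,\qquad |d^{(m)}(t)-d^{(m)}(t')|\le H|t-t'|^\theta .
$$
Define
$$
p:=\min\Big\{\frac1{s+2},\frac\beta s\Big\},\qquad \bar p:=\max\Big\{\frac1{s+2},\mu\Big\},\qquad s_*:=\frac\beta\mu .
$$
The exponent $p$ is used only for $\beta>0$, and then $\beta/0:=\infty$. If $s\le s_*$, then $p=\bar p=1/(s+2)$. If $s>s_*$, then $p=\beta/s$ and $\bar p=\mu$.

The upper bounds concern every absolutely continuous solution on $[0,T]$ with $|\sigma(0)|,|z(0)|\le R$. Uniqueness is not assumed. Positive constants $c,C$ may change from line to line. They depend only on $\ell,k_1,k_2,a_m,a_M,s,H,\delta,R,T$ and on the moduli of continuity of any functions assumed continuous. Since (1) has at most linear growth, $|\sigma|+|z|\le C$ on $[0,T]$.

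## 3 Main results

**Definition 1 (Excursions).** An *excursion* is an interval $I=[t^-,t^+]\subset[0,T]$ of length $L>0$ such that $\sigma$ vanishes at the endpoints and has a constant sign $q\in\{-1,1\}$ inside. Set
$$
A:=\max_I|\sigma|,\qquad D:=\sup_I|d|,\qquad v^-:=qz(t^-),\qquad v^+:=-qz(t^+).
$$
A *peak* is a time $t^A\in I$ with $|\sigma(t^A)|=A$. The excursion is a *zero-crossing interval* if $\sigma$ has the strict sign $-q$ immediately before and after $I$. The number of zero-crossing intervals with $A\ge\varepsilon$ is denoted by $N_\varepsilon$.

As in [1], continuity of $w$ and positivity of $a$ give $v^\pm\ge0$. They also give $w(t^A)=0$, so $qz(t^A)=k_1A^\alpha$.

An excursion is *initial* if it starts at the first zero of $\sigma$. There is at most one such excursion. If a non-initial excursion has $v^->0$, then $q\sigma<0$ just before it. It therefore has a *predecessor* $I'$, an excursion of the opposite sign that ends at $t^-$ and satisfies $v^+(I')=v^-(I)$.

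The first lemma contains a one-sided version of the return-time estimate in [1].

**Lemma 1 (Estimates for one excursion).** *Let $G:=\sup_I\max\{-qd,0\}$ and $K:=k_2A^\beta+G$. Then*
$$
2A\le a_MKL^2,\qquad v^+\le KL,\qquad a_m(v^+)^2\le2KA. \tag{2}
$$
*If $qd\le0$ on $I$, then $v^-\ge k_1A^\alpha$.*

*Proof.* By symmetry, take $q=1$. Since $\dot z\ge-K$ and $\sigma\le A$, one has $w(t)\ge-K(t-t^A)$ after a peak. This gives the first two inequalities. Almost everywhere in $I$,
$$
\frac{d}{dt}\frac{w^2}{2}=-F\dot\sigma-k_1\alpha\sigma^{-\mu}w\dot\sigma,\qquad F:=\frac{k_2\sigma^\beta-d}{a}, \tag{3}
$$
and $w\dot\sigma\ge0$. When $w<0$ just before $t^+$, call the interval from the last interior zero of $w$ to $t^+$ the *last descent*. If $v^+>0$, integrating (3) over it with $F\le K/a_m$ gives the third inequality. Finally, $d\le0$ makes $z$ nonincreasing, so $v^-\ge z(t^A)$. ∎

A comparison on positive excursions will be used twice. Put
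$$
\chi:=z-\tfrac{k_1}{2}\sigma^\alpha,\qquad \kappa:=\tfrac14\alpha a_mk_1^2-k_2 .
$$
Where $\chi\le0$, one has $w\le-\frac{k_1}2\sigma^\alpha$, and hence
$$
\dot\chi\ge d+\kappa\sigma^\beta . \tag{4}
$$
At an interior zero of $w$, the value of $\chi$ is positive. After such a zero, $\chi$ therefore stays nonnegative for as long as $d+\kappa\sigma^\beta\ge0$.

Smoothness enters through the bounded variation of roots of smooth functions. This property is due to Colombini, Jannelli and Spagnolo and to Tarama (see [9, Theorem A]). The proof of the form needed here uses Rolle's theorem, as does [9].

**Lemma 2 (Relative changes of the rate).** *Let $d\in\mathcal D_s$, $s>0$, and $\eta>0$. Let $J_j\subset[0,T]$ be compact intervals with disjoint interiors, and put $D_j:=\max_{J_j}|d|$. If $\operatorname{osc}_{J_j}d\ge\eta D_j$ for every $j$, then*
$$
\sum_jD_j^{1/s}\le C(s,\eta)\,(H^{1/s}T+\delta^{1/s}).
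$$
*In particular, this applies with $\eta=1$ if every $J_j$ contains a zero of $d$.*

*Proof.* For $s\le1$, use $\eta D_j\le H|J_j|^s$. For $s>1$, put $f:=\lceil d\rfloor^{1/s}$. The mean value theorem gives $\eta D_j\le sD_j^{1-1/s}\operatorname{osc}_{J_j}f$. It thus suffices to bound the variation of $f$.

Points can be deleted from any partition, without changing the variation sum, until the increments of $d$ alternate in sign. Consider $m+1$ consecutive increments spanning an interval of length $h$. In that interval $\dot d$ has at least $m$ zeros, so each of $\dot d,\dots,d^{(m)}$ vanishes somewhere. Repeated integration of the Hölder bound gives $\operatorname{osc}d\le Hh^s$ there. Each corresponding increment of $f$ is then at most $2H^{1/s}h$ in absolute value.

Divide the increments into such blocks, with at most $m$ left over. The variation sum is at most $2(m+1)H^{1/s}T+2m\delta^{1/s}$. ∎

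**Theorem 1 (Measurable input coefficient).** *Let $\ell\in[-1,0]$, $s\ge0$, and $d\in\mathcal D_s$. Then $\sum_IA^{\bar p}\le C$, where the sum runs over all excursions.*

*Proof.* For $s=0$, (2) gives $A^{1/2}\le CL$, and $\sum L\le T$. Let $s>0$. Call an excursion *slow* if $G\le k_2A^\beta$. For slow excursions, (2) gives
$$
A^\mu\le CL,\qquad (v^+)^\mu\le C(A^\beta L)^\mu\le CL^\alpha. \tag{5}
$$
Every other excursion satisfies $A\le a_MDL^2$ and has $qd<0$ somewhere. If $d$ has no zero on it, then $qd<0$ throughout, and $v^-\ge k_1A^\alpha>0$. Apart from the initial excursion, the excursions that are not slow therefore fall into three classes:

1. $d$ has a zero in $I$.
2. $d$ has no zero in $I$, but has one in its predecessor $I'$.
3. $d$ has no zero in $I'\cup I$.

In class 3, $G(I')=0$, so $I'$ is slow. Then $k_1A^\alpha\le v^+(I')$ and (5) give $A^\mu\le CL(I')$. Thus $\sum A^\mu\le CT$ over the slow excursions and class 3.

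The intervals $I$ of class 1 have disjoint interiors. So do the intervals $I'\cup I$ of class 2, because no such $I'$ belongs to class 2. Lemma 2 gives $\sum D^{1/s}\le C$ over these two classes. By Hölder's inequality,
$$
\sum A^{1/(s+2)}\le C\Big(\sum D^{1/s}\Big)^{s/(s+2)}\Big(\sum L\Big)^{2/(s+2)}\le C .
$$
The amplitudes are bounded, so the two estimates prove the claim. ∎

Passing below the exponent $\mu$ requires dissipation. The next lemma measures it for excursions of any duration, without requiring $d$ to be small.

**Lemma 3 (Dissipation under nearly constant data).** *There exist $\eta\in(0,1/5]$, $\rho\in(0,1)$, and $c>0$, depending only on $\ell,k_1,k_2,a_m,a_M$, with the following property. Let $a,d$ be continuous, and call an excursion* calm *if*
$$
\operatorname{osc}_Ia\le\eta,\qquad \operatorname{osc}_Id\le\eta M,\qquad M:=k_2A^\beta+D .
$$
*Call it* free *if it is calm and either $\beta>0$ or $v^+>0$. Every free excursion satisfies $v^-\ge cA^\alpha$ and*
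$$
v^+\le\begin{cases}\rho^2v^-,&\text{if }qd\ge0\text{ somewhere on }I,\\ \rho^{-1}v^-,&\text{otherwise.}\end{cases}
$$

*Proof.* Dividing $(\sigma,z,d,t)$ by $(qA,qA^\alpha,qA^\beta,A^\mu)$ preserves (1) and the statement. Assume therefore that $q=A=1$. Put $a_0:=a(t^+)$, $d_0:=d(t^+)$, and
$$
U(x):=\frac1{a_0}\Big(\frac{k_2x^{1+\beta}}{1+\beta}-d_0x\Big),\qquad E:=\frac{w^2}2+U(\sigma).
$$
Convexity gives $U(x)\le xU(1)$ on $[0,1]$. Calmness gives $|F-U'(\sigma)|\le e$, where $e:=C_0\eta M$ and $C_0:=a_m^{-1}+a_m^{-2}$. Since $\sigma\le1$, (3) yields
$$
\dot E\le(e-k_1\alpha|w|)\,|\dot\sigma| . \tag{6}
$$

*Step 1: the exit speed.* The first claim is
$$
(v^+)^2/2\le U(1)+e. \tag{7}
$$
It is immediate if $v^+=0$ and $d_0\le0$. In all other cases $w<0$ just before $t^+$. This is clear if $v^+>0$. If $v^+=0$, then $\beta>0$ and $d_0>0$, so $\dot z>0$ and $z<0$ just before $t^+$.

Let the last descent start at height $x_1\in(0,1]$. Integrating (6) over it gives $(v^+)^2/2\le x_1(U(1)+e)$. This proves (7) and, in particular, $U(1)\ge-e$.

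*Step 2: $d\ge0$ somewhere.* Since $z(t^+)<z(t^A)$, one also has $d<k_2$ somewhere. Thus $d$ takes a value in $[0,k_2]$. It follows that $M\le2k_2+\eta M$, so $M\le4k_2$ and $e\le4k_2C_0\eta$.

For small $\eta$, the slope $U'(1)$ has a positive lower bound independent of $\eta$. If $\beta>0$, this follows from
$$
U'(1)=U(1)+\frac{k_2\beta}{a_0(1+\beta)}\ge\frac{k_2\beta}{2a_M}-e .
$$
If $\beta=0$, then $\chi(t^+)=-v^+<0$. By (4), $k_2-d>a_mk_1^2/8$ somewhere. Since $U'$ is constant, $U'(1)\ge a_mk_1^2/(8a_M)-e$.

There are consequently $x_2\in(0,1)$ and $c_2>0$, independent of small $\eta$, such that $F\ge c_2$ whenever $\sigma\ge x_2$. At a peak, $\dot w=-aF<0$, so $w>0$ just before it. Let $(t_0,t^A)\subset I$ be the maximal interval ending at that peak on which $w>0$.

On this interval, integrating (3) up to $t^A$ gives $w^2/2\ge c_2(1-\sigma)$ wherever $\sigma\ge x_2$. Hence $x_0:=\sigma(t_0)<x_2$, and (6) gives
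$$
E(t_0)\ge U(1)-e+c_3,\qquad c_3:=k_1\alpha\int_{x_2}^1\sqrt{2c_2(1-x)}\,dx .
$$
Choose $\eta$ so that $4e\le c_3$. If $t_0>t^-$, then $w(t_0)=0$ and $E(t_0)\le x_0U(1)\le U(1)+e$, a contradiction. Thus $t_0=t^-$, and (7) gives
$$
(v^-)^2\ge(v^+)^2+c_3 .
$$
By (2), $(v^+)^2\le8k_2/a_m$. Both conclusions follow, with $\rho^4:=8k_2/(8k_2+a_mc_3)$. This value does not depend on $\eta$.

*Step 3: $d<0$ throughout.* Lemma 1 gives $v^-\ge k_1$. At every interior zero of $w$, one has $\dot w=-aF<0$. Hence $w>0$ on $(t^-,t^A)$, and (6) gives $(v^-)^2/2\ge U(1)-e$. Moreover,
$$
U(1)\ge\frac{k_2+|d_0|}{2a_M}\ge\frac M{4a_M}.
$$
Together with (7), this yields
$$
\Big(\frac{v^+}{v^-}\Big)^2\le\frac{1+4a_MC_0\eta}{1-4a_MC_0\eta}\le\rho^{-2}
$$
after a final reduction of $\eta$. ∎

**Corollary 1 (Geometric chains).** *Let $a,d$ be continuous. The free excursions split into maximal chains $I_1,I_2,\dots$ of adjacent excursions. In each chain, $I_1$ is initial or has a predecessor that is not free, and*
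$$
A(I_j)^\alpha\le C\rho^{j/2}\,v^-(I_1).
$$

*Proof.* A free excursion has $v^->0$, so it is initial or has a predecessor. If $I'$ and $I$ are consecutive free excursions, their signs are opposite. At their common endpoint, $qd\ge0$ for at least one of them. Lemma 3 therefore gives $v^+(I)\le\rho\,v^-(I')$.

Entry speeds thus grow geometrically along a chain followed backward. Since $z$ is bounded, every chain has a first member. Forward iteration and $v^-\ge cA^\alpha$ give the estimate. ∎

**Theorem 2 (Optimal exponent for the continuous algorithms).** *Let $\ell\in(-1,0]$, $s\ge0$, and $d\in\mathcal D_s$. Suppose that $a$ is continuous, or that $\alpha a_mk_1^2>4k_2$. Then*
$$
\sum_IA^p\le C,\qquad N_\varepsilon\le C\varepsilon^{-p}.
$$

*Proof.* The second estimate follows from the first. Theorem 1 covers $s\le s_*$, so let $s>s_*$ and $p=\beta/s$.

*Continuous coefficient.* By uniform continuity, at most $C$ excursions have $\operatorname{osc}_Ia>\eta$. Every other excursion that is not free satisfies
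$$
\eta D\le\eta M<\operatorname{osc}_Id\le2D.
$$
Lemma 2 gives $\sum D^{1/s}\le C$ over these excursions. Since $M\le2D/\eta$, they also satisfy $A\le CD^{1/\beta}$ and, by (2), $v^+\le CD^{\alpha/\beta}$. Hence
$$
\sum_{I\text{ not free}}\big(A^p+(v^+)^{p/\alpha}\big)\le C .
$$
By Corollary 1, a chain contributes at most $Cv^-(I_1)^{p/\alpha}$ to $\sum A^p$. With at most one exception, these entry speeds are the exit speeds of distinct excursions that are not free. The claim follows.

*Large gain.* Now $\kappa>0$. Take $q=1$. The rate cannot be positive throughout $I$. If it were, (4) would give $z>0$ on $[t^A,t^+)$, whereas $\dot z>0$ near $t^+$ and $z(t^+)\le0$.

By Lemma 1, every non-initial excursion therefore contains a zero of $d$ or has a predecessor that does. The argument for classes 1 and 2 in Theorem 1 gives $\sum_ID^{1/s}\le C$.

Put $B:=(D/\min\{\kappa,k_2\})^{1/\beta}$, so that $\sum_IB^p\le C$. Suppose that $v^+>0$ and that the last descent starts at height $x_1$. By (4), $\chi\ge0$ on it while $\sigma\ge B$. Thus $|w|\le k_1B^\alpha/2$ at height $\min\{x_1,B\}$. Integrating (3) from there gives $v^+\le CB^\alpha$.

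If $A>B$, let $t_1$ be the last time before a peak at which $\sigma=B$. Since $\dot z\le0$ on $[t_1,t^A]$,
$$
w(t_1)\ge k_1(A^\alpha-B^\alpha)>0.
$$
Integrate (3) up to $t_1$ from the preceding zero of $w$ in $I$, or from $t^-$ if there is none. This gives $w(t_1)^2\le(v^-)^2+2DB/a_m$. In all cases, therefore, $A^\alpha\le C(v^-+B^\alpha)$.

Each nonzero $v^-$ of a non-initial excursion is the exit speed of its predecessor. Raising the last inequality to the power $p/\alpha$ and summing completes the proof. ∎

For the classical STA, zero-crossing intervals obey a much stronger bound than general excursions, which include temporary losses of sliding.

**Theorem 3 (Classical algorithm).** *Let $\ell=-1$, and let $a,d$ be continuous. For all $k_1,k_2>0$,*
$$
N_\varepsilon\le C\log(1/\varepsilon),\qquad 0<\varepsilon\le1/2 .
$$
*If also $d\in\mathcal D_s$ with $s>0$, then $\sum_IA^{1/(2s+2)}\le C$ over all excursions.*

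*Proof.* Since $M\ge k_2$, uniform continuity bounds the number $n$ of excursions that are not calm. An excursion with $v^+>0$ is free or not calm, so there are at most $n+1$ chains. By Corollary 1, the chains satisfy both estimates.

The remaining excursions are calm and have $v^+=0$. If such an excursion has $v^->0$, it is initial, or its predecessor is not calm, or its predecessor ends a chain. There are at most $2n+2$ of these. Call the others, which have $v^\pm=0$, *detachments*.

On a detachment, Rolle's theorem applied to $z$ gives $qd=k_2$ somewhere. Thus $M\le4k_2$ and $qd\ge(1-4\eta)k_2>0$ throughout. Detachments of opposite signs therefore cannot be adjacent.

A non-initial detachment that is a zero-crossing interval directly follows an excursion of the opposite sign with $v^+=0$. That excursion is neither free nor a detachment. Hence at most $3n+3$ detachments are zero-crossing intervals, which proves the first estimate.

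For the second, every detachment satisfies $k_1A^{1/2}\le L\tilde D$, where $\tilde D:=\max_I|d-qk_2|$. Lemma 2, applied to $d-k_2$ and $d+k_2$, gives $\sum\tilde D^{1/s}\le C$. Summing over detachments,
$$
\sum A^{1/(2s+2)}\le C\Big(\sum L\Big)^{1/(s+1)}\Big(\sum\tilde D^{1/s}\Big)^{s/(s+1)}\le C.\qquad∎
$$

**Remark 1 (Necessity of the logarithm).** Let $\ell=-1$, $d=0$, and let $a$ be constant with $ak_1^2<8k_2$. In the coordinates $(\lceil\sigma\rfloor^{1/2},z)$, a time change turns (1) into a stable linear focus [4, 5]. The amplitudes form a geometric sequence. Thus $N_\varepsilon$ has order $\log(1/\varepsilon)$ on a horizon containing the reaching time.

## 4 Analytical illustration

The first construction shows that no further restriction on the amplitudes is possible in Theorem 2.

**Theorem 4 (Prescribed amplitudes).** *Let $a$ be constant, $\ell>-1$, and $s\ge0$. Let $(B_i)$ be a finite or infinite positive sequence with $S:=\sum_iB_i^p<\infty$. There is a solution on $[0,T]$, starting at the origin, whose excursions are adjacent, alternate in sign, and have amplitudes $B_1,B_2,\dots$. Its rate $d$ belongs to $\mathcal D_s$ with constants $H,\delta$ that tend to zero with $S$.*

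*For $\ell=-1$ and $s>0$, the same holds with $1/(2s+2)$ in place of $p$, with $d-k_2$ in place of $d$, and with all excursions positive.*

*Proof.* Let $\psi(x):=\exp\big(4-\frac1{x(1-x)}\big)$ on $(0,1)$, extended by zero. Its maximum is one, and all its positive powers are smooth. Put
$$
T_1:=\min\{T,1\},\qquad h_i:=T_1B_i^p/S,\qquad t_i:=\sum_{j<i}h_j .
$$
Then $h_i\le1$ and $B_i=\lambda h_i^{1/p}$, where $\lambda:=(S/T_1)^{1/p}$. Define
$$
\sigma(t):=\sum_i(-1)^iB_i\,\psi\Big(\frac{t-t_i}{h_i}\Big),\qquad z:=\frac{\dot\sigma}a+k_1\lceil\sigma\rfloor^\alpha,\qquad d:=\dot z+k_2\lceil\sigma\rfloor^\beta .
$$
The numbers $1/p-2$ and $\beta/p$ are at least $s$, and so is their mean $\alpha/p-1$. On the $i$th interval, it follows that
$$
|d^{(j)}|\le C_jh_i^{-j}\big(B_ih_i^{-2}+B_i^\alpha h_i^{-1}+B_i^\beta\big)\le C_j\Lambda h_i^{s-j},\qquad \Lambda:=\lambda+\lambda^\alpha+\lambda^\beta .
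$$
The functions $\sigma,z$ are Lipschitz and tend to zero at $T_1$, so they solve (1) on $[0,T]$. The bound with $j=0$ settles $s=0$.

For $s>0$, all derivatives of $d$ vanish at each $t_i$, and those of order at most $m$ tend to zero at $T_1$. Thus $d\in C^m$. The bound with $j=m+1$ makes $d^{(m)}$ Hölder of order $\theta$ on each interval, with constant $C\Lambda$. Since $d^{(m)}$ vanishes at the endpoints, twice that constant works globally.

For $\ell=-1$, omit the signs $(-1)^i$ and put $d:=k_2+\dot z$. The term $B_i^\beta$ is absent from the bound for $d-k_2$. The other two terms have exponents $2s$ and $s$, so the argument applies with $\Lambda=\lambda+\lambda^{1/2}$. ∎

In particular, the exponent $1/(2s+2)$ in Theorem 3 is optimal when $\delta>k_2$ and $H>0$.

**Corollary 2 (Characterization and worst-case count).** *Fix $\ell>-1$, $s\ge0$, and $k_1,k_2,T>0$.*

*(i) A positive sequence $(B_i)$ occurs as the amplitudes of successive zero-crossing intervals, for some continuous $a$ and some $d\in\mathcal D_s$ with finite $H,\delta$, if and only if $\sum_iB_i^p<\infty$.*

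*(ii) For constant $a$ and fixed $H,\delta,R>0$, the supremum of $N_\varepsilon$ over all admissible rates and solutions lies between $c\varepsilon^{-p}$ and $C\varepsilon^{-p}$ for small $\varepsilon$.*

*Proof.* Necessity and the upper bound follow from Theorem 2. In Theorem 4, every excursion except the first and a possible last one is a zero-crossing interval. Adding these extra terms to the sequence proves sufficiency. For the lower bound, take $\lfloor c\varepsilon^{-p}\rfloor$ amplitudes equal to $\varepsilon$, with $c$ small. ∎

These trajectories pass through the origin at every crossing. The next result shows that the order of the count does not depend on that degeneracy or on a special initial state.

**Proposition 1 (Sinusoidal perturbations).** *Let $-1<\ell<0$, $s\ge0$, and $H,\delta,R>0$, and let $a$ be constant. There are $T_0,c>0$ with the following property. If $T\ge T_0+1$ and $\varepsilon$ is small, some sinusoidal rate in $\mathcal D_s$ gives every solution with $|\sigma(0)|,|z(0)|\le R$ at least $c\varepsilon^{-p}$ excursions of alternating signs and amplitude at least $\varepsilon$.*

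*Proof.* The proof uses the standard accuracy property of homogeneous systems (compare [3]). Consider
$$
\dot x=a\big(y-k_1\lceil x+\xi\rfloor^\alpha\big),\qquad \dot y=-k_2\lceil x+\xi\rfloor^\beta+g, \tag{8}
$$
with $|\xi|\le r$, $|g|\le r^\beta$, and $|x(0)|,|y(0)|\le R+1$. There are $\gamma,T_0$, independent of $r$, such that
$$
|x|\le\gamma r,\qquad |y|\le\gamma r^\alpha\qquad(t\ge T_0). \tag{9}
$$
Indeed, for $\xi=g=0$, LaSalle's principle applied to $ay^2/2+k_2|x|^{1+\beta}/(1+\beta)$ gives asymptotic stability. An asymptotically stable continuous homogeneous vector field has a homogeneous $C^1$ strict Lyapunov function [10]. Let $V$ be one, of degree $n$ for the weights $(1,\alpha)$. Compactness of $\{V=1\}$ and scaling give $\dot V\le-cV^{1-\mu/n}$ along (8) whenever $V\ge Cr^n$. Since $\mu>0$, (9) follows.

Take $d=\Delta\sin(t/h)$ with $\Delta=\lambda h^s$ and $h\le1$. This rate belongs to $\mathcal D_s$ for a fixed small $\lambda$.

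*Case $s\ge s_*$.* Apply (9) with $\xi=0$, $g=d$, and $r=\Delta^{1/\beta}$. Since $\alpha/\beta=1+1/s_*$,
$$
|z|\le\gamma\lambda^{1/s_*}\Delta h\le\Delta h/2
$$
after $T_0$, provided that $\lambda$ is small. Over successive half-periods, $\int d=\pm2\Delta h$. By (1), $\pm\lceil\sigma\rfloor^\beta\ge\Delta/(\pi k_2)$ somewhere in each of them. Thus $\sigma$ alternately reaches the levels $\pm ch^{1/p}$.

*Case $s<s_*$.* Put $r:=a\Delta h^2$ and $\xi:=-r\sin(t/h)$. Then $x:=\sigma-\xi$ and $y:=z-\dot\xi/a$ solve (8) with $g=0$. For small $h$, (9) gives $|y|+|\dot x|\le Cr^\alpha$ after $T_0$. Also $h/r^\mu\to0$, since $\mu(s+2)<1$.

On an interval where $|x|\ge r/2$, the variable $y$ moves in one direction by at least $cr^\beta h$ per period, because
$$
\int_0^{2\pi}\lceil\tfrac12-\sin\tau\rfloor^\beta\,d\tau>0.
$$
Such an interval therefore has length at most $Cr^\mu$. After any time with $|x|<r/2$, the bound $|x|\le3r/4$ persists for a time $cr^\mu$. Hence this bound holds throughout a fixed positive fraction of the periods in $[T_0,T_0+1]$. In each of them, $\sigma=x+\xi$ reaches both levels $\pm r/4=\pm ch^{1/p}$.

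Both cases give at least $c/h$ alternating excursions of amplitude at least $ch^{1/p}$. Choose $h=C\varepsilon^p$. ∎

The last example shows that Theorems 2 and 3 fail for general gains if $a$ is only measurable, even without a perturbation.

**Proposition 2 (Oscillations sustained by the coefficient).** *Let $\ell<0$, $d=0$, and $a_*:=k_2/(\alpha k_1^2)$. Suppose that $[a_*/9,a_*]\subset[a_m,a_M]$. There are a measurable coefficient and a solution on $[0,T]$ whose zero-crossing intervals satisfy $\sum_iA_i^\gamma=\infty$ for every $0<\gamma<\mu$.*

*Proof.* Fix $v>0$ and $r\in[1/2,1]$. Let $\vartheta$ decrease from $\pi/2$ to $-\pi/2$, with $b=1/2$ for $\vartheta\ge0$ and $b=r+1/2$ for $\vartheta<0$. Define a positive excursion by
$$
k_1\sigma^\alpha=\frac v2\cos\vartheta,\qquad z=v\Big(\frac12+b\sin\vartheta\Big),\qquad \frac{dt}{d\vartheta}=-\frac{2k_1b}{k_2}\sigma^\mu .
$$
Differentiation gives $\dot z=-k_2\sigma^\beta$ and $\dot\sigma=a_*v\sin\vartheta/(4b)$. Since $w=v\sin\vartheta\,(b+\frac12\tan\frac\vartheta2)$, system (1) holds with
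$$
a=\frac{a_*}{2b\,(2b+\tan(\vartheta/2))}\in[a_*/9,a_*].
$$
This excursion has $v^-=v=2k_1A^\alpha$, $v^+=rv$, and $L\le3\pi k_1A^\mu/k_2$.

Concatenating such excursions with alternating signs realizes any sequence with $(A_{i+1}/A_i)^\alpha\in[1/2,1]$. Take $A_i=(i\log^2i)^{-1/\mu}$ for $i\ge i_0$. For large $i_0$, the ratios are admissible and the total duration is less than $T$. Extend the solution by zero. The sum $\sum_iA_i^\gamma$ diverges for $\gamma<\mu$. ∎

Theorem 4 and Proposition 2 together show that $\bar p$ is the smallest exponent for which Theorem 1 holds for all gains and coefficient bounds.

## 5 Discussion

The results locate the conservatism in [1]. For $\ell>-1$ and a merely bounded rate with $\delta>0$, the order $\varepsilon^{-1/2}$ obtained there is optimal. For the smooth data in its simulations, the count is at most logarithmic when $\ell=-1$ and grows more slowly than any power of $1/\varepsilon$ when $\ell=-1/2$. In the latter case $s_*=1$. The exponents for $s=0,1,2,3$ are $1/2,1/3,1/6,1/9$, compared with $1/2,1/3,1/4,1/5$ for proportional–integral control.

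Oscillation counts for smooth functions go back to Yomdin and were extended in [11], which bounds the number of nodal intervals of depth $\varepsilon$ of a $C^k$ function by $O(\varepsilon^{-1/k})$. Applying these bounds to $\sigma$ does not give Theorems 1–3. For $\ell<0$, the sliding variable fails to be $C^2$ at a transversal crossing, even with constant data. Moreover, for $s>s_*$ the exponent $\beta/s$ is smaller than $s+2$ derivatives of $\sigma$ would provide. The additional gain comes from Lemma 3: the crossing speeds decay geometrically unless $a$ or $d$ changes by a definite relative amount within an excursion.

One case remains unresolved. For a measurable coefficient, $-1<\ell<0$, and $s>s_*$, the optimal exponent is $\beta/s$ under the gain condition of Theorem 2 and $\mu$ under the condition of Proposition 2. The exponent for the remaining parameter values is not determined here. The multiplicative constants have not been optimized.

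## 6 Conclusion

For the continuous homogeneous STA with a continuous input coefficient and a perturbation rate of Hölder order $s$, the attainable amplitude sequences are exactly the positive sequences summable with exponent $\min\{1/(s+2),\beta/s\}$. The same exponent gives the worst-case zero-crossing count. For the classical STA with continuous data, the count is at most logarithmic for all positive gains. For $\ell<0$ and suitable gains and coefficient bounds, a measurable coefficient can prevent any improvement beyond the exponent $1-\alpha$, however smooth the perturbation is.
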